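\documentclass[11pt, oneside]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{stmaryrd}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\G}{\Gamma}
\newcommand{\D}{\Delta}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dn}[1]{\llbracket #1 \rrbracket}
\newcommand{\sq}[2]{#1 \,\Yright\, #2}
\newcommand{\Pres}{\mathsf{Pres}}
\newcommand{\Sym}{\mathsf{Sym}}
\newcommand{\ER}{\'{E}gr\'{e} and Ripley}

\newtheorem{lemma}{Lemma}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}

\title{Counting probabilistic consequence relations: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \ER\ classify the consequence relations that preserve high probability, for classical propositional arguments with finitely many premises and conclusions. Different thresholds yield incomparable relations, and the open and closed versions of one threshold yield the same relation if it is irrational and incomparable relations if it is rational. We prove this from the definitions with two short lemmas, one that averages over a lottery and one that perturbs a probability function by an explicit formula. The original proof uses results of Adams, of Adams and Levine, and of Knight; ours needs none of them. It also avoids an invalidity criterion used in that proof, which we show to fail at every threshold strictly between 0 and 1.
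\end{abstract}

\section{Introduction}
\label{sec:intro}

One way to assess an argument under uncertainty is to ask whether some conclusion must be probable whenever all the premises are. To make the question precise we have to fix a threshold, and to say whether a probable sentence must exceed it or need only reach it. Each choice determines a logic. When do two choices determine the same logic, and when is one logic stronger than another?

For single conclusions and closed rational thresholds, these logics were axiomatized by \citet{paris}; \citet{ppr} allow the premises and the conclusion to have separate thresholds. \citet{knight} studied the greatest threshold that all members of a finite set of sentences can reach together, and proved it rational. \citet{er} admit multiple conclusions and open thresholds, and answer both of our questions for finite arguments. Their answer (Theorems 31 and 32, with Corollary 33) can be put in a sentence: \emph{two choices give the same logic if they count the same rational numbers as high enough, and give incomparable logics otherwise.} The aim of this paper is a simpler proof of that theorem.

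The main simplification concerns irrational thresholds. The proof by \ER, which is the only one we know, first develops the minimally sufficient premise sets of \citet{al}. It combines these with a theorem of \citet{adams} to get a criterion for invalidity, dualizes the criterion, and finishes with Knight's rationality theorem. We replace that whole chain with one formula, which turns a counterexample for the closed threshold into a counterexample for the open one, or the reverse, according to the sign of a parameter. The formula uses a $\Q$-linear map on real numbers. We borrow that device from the well-known proof of the theorem of \citet{dehn} on tiling rectangles by squares (see \citealt{az}). This route also closes a gap, since the invalidity criterion turns out to be false.

A smaller simplification concerns incomparability. Here we start from the lottery construction in \ER's Lemma 28, for which they acknowledge Peter Fritz. They use all the $n$-element sets of $m$ tickets. We use only the $m$ arcs of length $n$ on a circle, as in the cycle method of \citet{katona}, and we require some ticket to win. One identity then gives both directions of incomparability, for equal and unequal thresholds alike.

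Two caveats apply throughout. Arguments are finite, as they are for \ER. And the classification is their result: what we contribute is its proof, together with the counterexamples to the criterion.

Section~\ref{sec:models} gives the definitions, and Section~\ref{sec:counting} contains the whole proof. Section~\ref{sec:further} presents the counterexamples and reviews the two extreme thresholds. Section~\ref{sec:sym} derives the corresponding classification for symmetric consequence, and Section~\ref{sec:conclusion} concludes.

\section{Probabilistic models}
\label{sec:models}

\subsection{Language and models}

Our definitions are those of \citet{er}. Sentences are built from atoms $p_1, p_2, \ldots$ using $\neg$ and $\lor$, with the other classical connectives as abbreviations. An \emph{argument} $\sq{\G}{\D}$ has a finite set $\G$ of premises and a finite set $\D$ of conclusions; either may be empty.

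\begin{defn}
A \emph{model} $\langle W, \alg, \dn{\;}, P \rangle$ consists of a nonempty set $W$ of worlds, an algebra $\alg$ of subsets of $W$, a map $\dn{\;}$ from sentences to $\alg$ taking $\neg$ to complement and $\lor$ to union, and a finitely additive $P \colon \alg \to [0,1]$ with $P(W) = 1$. We abbreviate $P(\dn{\phi})$ to $P(\phi)$.
\end{defn}

When only one argument is at issue, \emph{we may take $\alg$ to be finite}. Assign $\emptyset$ to each atom not occurring in the argument, and restrict $P$ to the algebra generated by the denotations of the finitely many atoms that do occur. Every premise and conclusion keeps its denotation and its probability.

\subsection{Preservation consequence}

An \emph{upset} is an interval $[x,1]$ with $0 < x \leq 1$, or an interval $(x,1]$ with $0 \leq x < 1$. In both cases $x$ is its \emph{threshold}.

\begin{defn}
For an upset $\alpha$, a model is an \emph{$\alpha$-counterexample} to $\sq{\G}{\D}$ iff $P(\gamma) \in \alpha$ for all $\gamma \in \G$ and $P(\delta) \notin \alpha$ for all $\delta \in \D$. An argument without an $\alpha$-counterexample is \emph{$\alpha$-valid}. The set $\Pres(\alpha)$ of $\alpha$-valid arguments is the relation of \emph{$\alpha$-preservation consequence}.
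\end{defn}

Two such relations are \emph{incomparable} iff neither includes the other.

\section{Counting preservation relations}
\label{sec:counting}

\subsection{Rational numbers}

For each rational number, we can find one argument that detects its absence from an upset and another that detects its presence.

\begin{lemma} \label{lem:rational}
For every rational $r \in (0,1)$ there is a finite set $\Sigma_r$ of sentences such that, for every upset $\alpha$:
\begin{itemize}
  \item $\sq{\Sigma_r}{\emptyset}$ is $\alpha$-valid iff $r \notin \alpha$; and
  \item $\sq{\emptyset}{\Sigma_r}$ is $\alpha$-valid iff $r \in \alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $r = n/m$ with integers $0 < n < m$. Take individually consistent sentences $\phi_1, \ldots, \phi_m$ such that every classical valuation makes exactly one of them true. (For $i < m$, let $\phi_i$ say that $p_i$ is the first true atom among $p_1, \ldots, p_{m-1}$; let $\phi_m$ say that none of these is true.) Reading indices modulo $m$, put
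\[
  \sigma_i = \phi_{i+1} \lor \dots \lor \phi_{i+n}, \qquad \Sigma_r = \{\sigma_1, \ldots, \sigma_m\}.
\]
Each $\phi_j$ is a disjunct of exactly $n$ of the $\sigma_i$, so in every model
\[
  P(\sigma_1) + \dots + P(\sigma_m) = n.
\]
Hence some $\sigma_i$ has probability at most $r$ and some $\sigma_i$ has probability at least $r$. This gives both right-to-left directions.

For the converses, take $m$ equiprobable worlds, the $i$th making $\phi_i$ true. Every $\sigma_i$ then has probability $r$. This model is an $\alpha$-counterexample to the first argument if $r \in \alpha$, and to the second if $r \notin \alpha$.
\end{proof}

\subsection{Irrational numbers}

The upsets $[x,1]$ and $(x,1]$ disagree only about events whose probability is exactly $x$. When $x$ is irrational, we can move all such events off the threshold together, in whichever direction we please.

\begin{lemma} \label{lem:irrational}
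If $x \in (0,1)$ is irrational, then $\Pres([x,1]) = \Pres((x,1])$.
\end{lemma}

\begin{proof}
Take any model with a finite algebra $\alg$. The numbers $1$ and $x$, together with the values of $P$, span a finite-dimensional vector space over $\Q$. Since $x$ is irrational, this space has a basis containing both $1$ and $x$. Let $\lambda(v)$ be the coefficient of $x$ when $v$ is written in that basis. Then $\lambda$ is additive, $\lambda(0) = \lambda(1) = 0$, and $\lambda(x) = 1$. For real $t$ and $A \in \alg$, put
\[
  P_t(A) = P(A) + t\,\lambda(P(A)).
\]

The function $P_t$ is finitely additive because $P$ and $\lambda$ are. Passing from $P$ to $P_t$ fixes the values $0$ and $1$ and sends the value $x$ to $x + t$. Each of the finitely many other values lies in $(0,x)$ or in $(x,1)$. Choose $|t|$ so small that each stays in its interval and that $x + t \in (0,1)$. Then $P_t$ is a probability function, and for all $A \in \alg$:
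\begin{align*}
  \text{if } t > 0, \quad & P(A) \geq x \iff P_t(A) > x; \\
  \text{if } t < 0, \quad & P(A) > x \iff P_t(A) \geq x.
\end{align*}
So replacing $P$ by $P_t$ turns an $[x,1]$-counterexample into an $(x,1]$-counterexample when $t > 0$, and does the reverse when $t < 0$. Since every invalid argument has a counterexample with a finite algebra, the two upsets invalidate the same arguments.
\end{proof}

\subsection{Containment relations}

\begin{theorem} \label{thm:main}
For any upsets $\alpha$ and $\beta$, the following are equivalent:
\begin{enumerate}
  \item[(i)] $\Pres(\alpha) \subseteq \Pres(\beta)$;
  \item[(ii)] $\alpha \cap \Q = \beta \cap \Q$;
  \item[(iii)] $\Pres(\alpha) = \Pres(\beta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
From (i) to (ii): all upsets agree on $0$ and $1$, so take a rational $r \in (0,1)$ and apply Lemma~\ref{lem:rational}. If $r \in \alpha$, then $\sq{\emptyset}{\Sigma_r}$ is $\alpha$-valid, hence $\beta$-valid, and so $r \in \beta$. If $r \notin \alpha$, the same reasoning with $\sq{\Sigma_r}{\emptyset}$ gives $r \notin \beta$.

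From (ii) to (iii): the upsets have the same threshold $x$, since otherwise a rational strictly between their thresholds would belong to just one of them. So they can disagree only on $x$. If they do, then $x$ is irrational and Lemma~\ref{lem:irrational} applies.

From (iii) to (i) is immediate.
\end{proof}

Unpacking the theorem gives \ER's Theorem 31, Theorem 32 and Corollary 33, in that order. The second item also covers the threshold $0$, which their Theorem 32 omits.

\begin{corollary} \label{cor:main}
\leavevmode
\begin{enumerate}
  \item For $x \in (0,1)$, the relations $\Pres([x,1])$ and $\Pres((x,1])$ are equal if $x$ is irrational and incomparable if $x$ is rational.
  \item Upsets with different thresholds determine incomparable preservation relations.
  \item There are continuum many preservation relations, and any two distinct ones are incomparable.
\end{enumerate}
\end{corollary}

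\begin{proof}
Condition (ii) is symmetric in $\alpha$ and $\beta$, so the two relations are equal when it holds and incomparable when it fails. It holds for $[x,1]$ and $(x,1]$ iff $x$ is irrational, and it fails for upsets with different thresholds. Finally, there are continuum many thresholds, each with one or two upsets.
\end{proof}

This completes the proof of the classification, which depends on nothing in the remaining sections.

\section{Further properties of preservation consequence}
\label{sec:further}

\subsection{A proposed condition for invalidity}

The invalidity criterion mentioned in Section~\ref{sec:intro} is Fact 21 of \citet{er}. Call $\G$ \emph{$\alpha$-satisfiable} iff some model gives all its members probabilities in $\alpha$. The criterion states that, for $\alpha \neq \{1\}$, an argument $\sq{\G}{\delta}$ is $\alpha$-invalid whenever
\begin{itemize}
  \item[($*$)] $\G$ is $\alpha$-satisfiable, $\delta$ is not a classical tautology, and no single member of $\G$ classically entails $\delta$.
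\end{itemize}
A counting inequality, of a kind familiar in probability logic (compare \citealt{paris}), shows that this is too strong.

\begin{fact} \label{fact:counter}
For every upset $\alpha$ with threshold $x \in (0,1)$, some $\alpha$-valid argument $\sq{\G}{\delta}$ satisfies $(*)$.
\end{fact}

\begin{proof}
The integer sequence $\lfloor kx \rfloor$, for $k = 1, 2, \ldots$, is nondecreasing and unbounded. Since $x < 1$, it stands still at infinitely many steps. So we can choose $k$ with $b = \lfloor (k-1)x \rfloor = \lfloor kx \rfloor \geq 1$. Then
\[
  1 \leq b \leq (k-1)x \qquad \text{and} \qquad kx < b+1 \leq k.
\]
Let $\delta$ say that exactly $b+1$ of $p_1, \ldots, p_k$ are true. Let $\gamma_i$ say that $p_i$ is true and at most $b+1$ of $p_1, \ldots, p_k$ are true. Put $\G = \{\gamma_1, \ldots, \gamma_k\}$.

A world makes $b+1$ premises true if it makes $\delta$ true, and at most $b$ otherwise. So $\sum_i P(\gamma_i) \leq b + P(\delta)$ in every model. If all the $P(\gamma_i)$ are in $\alpha$, it follows that
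\[
  P(\delta) \geq P(\gamma_1) + (k-1)x - b \geq P(\gamma_1),
\]
and so $P(\delta) \in \alpha$. The argument is therefore $\alpha$-valid.

As for $(*)$, the uniform distribution on the valuations of $p_1, \ldots, p_k$ with exactly $b+1$ true atoms gives each premise probability $(b+1)/k > x$. And the valuation making only $p_i$ true verifies $\gamma_i$ and falsifies $\delta$.
\end{proof}

For example, $k = 3$ and $b = 1$ work whenever $\frac12 \leq x < \frac23$. The same arguments contradict \ER's Corollary 22, which contains the criterion as its single-conclusion case and is invoked in their proof of Theorem 31. They also refute Conjecture 24 of that paper. For a single conclusion, the conjecture's hypotheses are those of $(*)$, with the second replaced by the requirement that $P(\delta) \notin \alpha$ in some model; a one-world model falsifying $\delta$ meets that requirement.

The faulty step in the proof of the criterion is the application of Adams's theorem to a minimal subset of $\G$ entailing $\delta$. The resulting model need not give high probability to the premises outside that subset. By Section~\ref{sec:counting}, the classification itself is unaffected.

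\subsection{Super- and subvaluationism}

Fact~\ref{fact:counter} leaves out the upsets $\{1\}$ and $(0,1]$. \ER\ identify their logics without using the criterion (Facts 11 and 12). For completeness we give a condensed form of their reasoning.

A \emph{supervaluational counterexample} is a model in which every premise and no conclusion has denotation $W$. A \emph{subvaluational counterexample} is a model in which every premise and no conclusion has a nonempty denotation. In each case validity is the absence of counterexamples.

\begin{fact}
$\Pres(\{1\})$ is supervaluational consequence, and $\Pres((0,1])$ is subvaluational consequence.
\end{fact}

\begin{proof}
Call a model \emph{regular} iff only $\emptyset$ has probability $0$. In a regular model, $P(\phi) = 1$ iff $\dn{\phi} = W$, and $P(\phi) > 0$ iff $\dn{\phi} \neq \emptyset$. A model with a finite algebra can be made regular in two ways. We can give equal probability to the minimal nonempty members of $\alg$; this keeps all denotations, and so turns super- and subvaluational counterexamples into $\{1\}$- and $(0,1]$-counterexamples respectively. Or we can delete the worlds lying in events of probability $0$; this keeps the probabilities of all sentences, and so gives the converses.
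\end{proof}

\section{Symmetric consequence}
\label{sec:sym}

An argument $\sq{\G}{\D}$ is \emph{$\alpha$-symmetric valid} iff no model has $P(\gamma) \in \alpha$ for all $\gamma \in \G$ and $1 - P(\delta) \in \alpha$ for all $\delta \in \D$. Write $\Sym(\alpha)$ for the set of these arguments, and $\neg\D$ for the set of negations of members of $\D$. Directly from the definitions,
\[
  (\sq{\G}{\D}) \in \Sym(\alpha) \iff (\sq{\G \cup \neg\D}{\emptyset}) \in \Pres(\alpha).
\]
So Section~\ref{sec:counting} also yields \ER's classification of these relations (Facts 39, 42 and 43), again without Knight's theorem.

\begin{corollary} \label{cor:sym}
For any upsets $\alpha$ and $\beta$, we have $\Sym(\alpha) \subseteq \Sym(\beta)$ iff $\beta \cap \Q \subseteq \alpha \cap \Q$.
\end{corollary}

\begin{proof}
If a rational $r$ lies in $\beta$ but not in $\alpha$, then $0 < r < 1$, and by Lemma~\ref{lem:rational} the argument $\sq{\Sigma_r}{\emptyset}$ lies in $\Sym(\alpha)$ but not in $\Sym(\beta)$.

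Conversely, suppose $\beta \cap \Q \subseteq \alpha \cap \Q$. If $\beta \subseteq \alpha$, the definition gives $\Sym(\alpha) \subseteq \Sym(\beta)$. Otherwise $\alpha \subseteq \beta$, so the two upsets contain the same rationals. Then $\Pres(\alpha) = \Pres(\beta)$ by Theorem~\ref{thm:main}, and hence $\Sym(\alpha) = \Sym(\beta)$.
\end{proof}

The symmetric relations thus form a chain, and the usual union bound shows that it rises to classical logic. If $\sq{\G}{\D}$ is classically valid and $\G \cup \neg\D$ has $n$ members, every world falsifies one of them, so in every model one of them has probability at most $(n-1)/n$. The argument therefore belongs to $\Sym(\alpha)$ as soon as $(n-1)/n \notin \alpha$. A classically invalid argument, on the other hand, is excluded from every $\Sym(\alpha)$ and every $\Pres(\alpha)$ by a one-world model. So $\Sym(\{1\})$ is classical consequence, and by Corollary~\ref{cor:sym} every other upset gives a strictly weaker relation.

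\section{Conclusion}
\label{sec:conclusion}

On finite arguments, a preservation or symmetric consequence relation records exactly which rational numbers belong to its upset. A rational number is recorded because finitely many sentences can be forced to have it as their average probability. An irrational threshold's own membership is not recorded, because all the events sitting on it can be raised or lowered together. These two observations suffice for the classification, with no need to describe which arguments are valid at a given upset. Fact~\ref{fact:counter} shows that any such description, at thresholds strictly between $0$ and $1$, must allow for premises that support a conclusion only jointly.

\begin{thebibliography}{9}

\bibitem[Adams(1998)]{adams}
Adams, E.~W. (1998). \emph{A Primer of Probability Logic}. CSLI Publications.

\bibitem[Adams and Levine(1975)]{al}
Adams, E.~W. and Levine, H.~P. (1975). On the uncertainties transmitted from premises to conclusions in deductive inferences. \emph{Synthese}, 30:429--460.

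\bibitem[Aigner and Ziegler(2018)]{az}
Aigner, M. and Ziegler, G.~M. (2018). \emph{Proofs from THE BOOK}, 6th edition, chapter ``Tiling rectangles''. Springer.

\bibitem[Dehn(1903)]{dehn}
Dehn, M. (1903). \"{U}ber Zerlegung von Rechtecken in Rechtecke. \emph{Mathematische Annalen}, 57:314--332.

\bibitem[\'{E}gr\'{e} and Ripley(2024)]{er}
\'{E}gr\'{e}, P. and Ripley, E. (2024). Probabilistic consequence relations. arXiv:2411.18849.

\bibitem[Katona(1972)]{katona}
Katona, G.~O.~H. (1972). A simple proof of the Erd\H{o}s--Chao Ko--Rado theorem. \emph{Journal of Combinatorial Theory, Series B}, 13:183--184.

\bibitem[Knight(2002)]{knight}
Knight, K. (2002). Measuring inconsistency. \emph{Journal of Philosophical Logic}, 31:77--98.

\bibitem[Paris(2004)]{paris}
Paris, J.~B. (2004). Deriving information from inconsistent knowledge bases: A completeness theorem for ${}^{\eta}\triangleright_{\eta}$. \emph{Logic Journal of the IGPL}, 12(5):345--353.

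\bibitem[Paris et~al.(2009)]{ppr}
Paris, J.~B., Picado Mui\~{n}o, D., and Rosefield, M. (2009). Inconsistency as qualified truth: A probability logic approach. \emph{International Journal of Approximate Reasoning}, 50:1151--1163.

\end{thebibliography}

\end{document}
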